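# How Much Heterogeneity Survives Post-Training: A Dimension Law for Energy Witnesses under Rough Gaussian Reward Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators of single-cell responses can be post-trained with a population loss, such as the energy distance to real cells, together with a reward for each cell. The population loss is expected to protect cell-to-cell variation. We study this objective over all distributions on a compact subset of $\mathbb R^d$, when the reward contains an arbitrarily small Gaussian error of finite smoothness $\alpha$. Without a KL penalty, every optimum of every Lipschitz loss computed from a fixed-size batch has finite support if $\alpha<1$, and support of dimension at most $\alpha-1$ otherwise. This holds for every target and every number of genes $d$, with constants polynomial in $d$. For $\alpha\le2$, the energy distance attains the bound, provided the target has a bounded density and the optimum charges an open set where the error-free reward is smooth. Under these conditions, the kernel $|x-y|^b$ gives dimension exactly $\min\{d,(\alpha-b)_+\}$ for all nonzero $b\in(-d,2)$. Approximate and KL-regularized optima satisfy a corresponding upper bound down to an explicit resolution.

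## 1 Introduction

A model of cellular perturbation should predict both the **average response** and the **variation among cells**. Wu et al. [1] pursue this goal by post-training a flow-matching generator. Their objective combines the energy distance to real cells, per-cell biological rewards, and a KL constraint. They show that a per-cell *energy witness* supplies the policy gradient of the energy distance, and note that descent is no longer guaranteed once the biological rewards are added.

This leaves open what population the combined objective favors. A per-cell reward alone prefers its single best cell, whereas the witness pushes cells apart. One might expect a small reward weight to produce a slightly reweighted copy of the target.

We prove that this expectation fails when the reward has a rough Gaussian error, and that no bounded statistic of a fixed-size batch repairs it. Our results concern optimization over all distributions on a compact domain.

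- **Collapse.** Without a KL penalty, the dimension of the optimum is bounded by the smoothness of the error, independently of the number of genes (Theorem 1).
- **An exact law.** For generalized energy distances and errors of smoothness at most two, we compute this dimension under regularity and nondegeneracy conditions (Theorem 2). For the ordinary energy distance, an error given by an infinitely wide random ReLU layer leaves dimension $1/2$.
- **Stability.** A KL penalty or incomplete optimization leaves the collapse in force above an explicit resolution (Theorem 3).

In summary, in the range covered by the exact law, the energy witness retains as much dimension as any Lipschitz batch loss can, and that dimension is at most one.

## 2 Related Work

**Population losses and reward over-optimization.** Besides [1], Passaro et al. [2] use distributional discrepancies, including the energy distance, to regularize reward fine-tuning. Over-optimization of imperfect rewards has been measured for language models [3], and loss of coverage at large reward weights has been observed for flows [4]. We describe the geometry of the over-optimized distribution.

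**Minimizers of interaction energies.** Balagué et al. [5] bound the dimension of local minimizers from below in terms of the strength of repulsion. Chafaï et al. [6] exhibit singular Riesz equilibria in radial external fields. Rosenzweig et al. [7] study gradient flows and critical points of energy discrepancies. Our lower bound follows the potential-theoretic tradition of [5, 8]. Our main contribution is the matching upper bound for random rewards.

**Random convex minorants.** For $d=1$, minimizing the energy distance minus a reward amounts to taking a convex minorant. The support then corresponds to the regular Lagrangian points of the inviscid Burgers equation. These points are discrete for a Brownian potential [9], and Sinai [10] proved that they have dimension $1/2$ for Brownian initial velocity. For fractional Brownian velocity of index $H$, dimension $H$ was conjectured in [11]. Handa [12] proved the lower bound and Molchan [13] the upper bound. These are the closest earlier results, and the case $d=b=1$ of Theorem 2 is essentially theirs. The convex-minorant description is unavailable in higher dimension or for general losses.

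**Gaussian perturbation arguments.** Our upper bound is related to the use of Stein's identity to count the pieces of a shape-constrained estimator [14], and to perturbation arguments for Gaussian maxima [15]. We use a finite perturbation at each spatial scale. This needs neither convexity of the loss nor exact optimality.

## 3 Method

### 3.1 Problem Setup and Motivation

**Problem Setup.** Fix one perturbation, and let the expression space $\mathcal X$ be a compact subset of $\{x\in\mathbb R^d:|x|\le1/2\}$. Let $P$ be the target population and $Q_0$ the pretrained population. Over probability measures $Q$ on $\mathcal X$, we minimize

$$
J(Q)=F(Q)-\lambda\int r\,dQ+\beta\,\mathrm{KL}(Q\|Q_0),\qquad \lambda>0,\quad\beta\ge0. \tag{1}
$$

This is the penalized form of the objective in [1], without the control-cell input. Corollary 1 treats the constrained form.

**Population losses.** We call $F$ a *batch loss of order* $b\in[0,2]$ if $F(Q)=\int f\,dQ^{\otimes k}$ for some $k\ge2$ and some bounded, symmetric Borel function $f$ satisfying

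$$
|f(x,y,z)-f(x',y,z)-f(x,y',z)+f(x',y',z)|\le L\delta^b \tag{2}
$$

whenever $|x-x'|,|y-y'|\le\delta$ and $z\in\mathcal X^{k-2}$. The function $f$ may depend on $P$.

Every bounded statistic of $k$ generated cells has order $0$. Every Lipschitz statistic has order $1$, including minibatch Wasserstein-1 and nearest-neighbor distances. Squared maximum mean discrepancy with a Gaussian kernel has order $2$.

For $b\in(-d,2)\setminus\{0\}$, the *generalized energy distance* is

$$
D_b(Q,P)=\|Q-P\|_b^2,\qquad \|\nu\|_b^2=-\frac1b\iint|x-y|^b\,d\nu(x)\,d\nu(y).
$$

This form is positive definite on signed measures of total mass zero if $b>0$, and on all signed measures of finite energy if $b<0$ [8, 16]. The ordinary energy distance is $D_1$. For $b>0$, Cauchy–Schwarz shows that $D_b$ is a batch loss of order $b$, with $k=2$ and $L=2/b$.

**Reward error.** We write $r=r_0+\xi$, where $r_0$ is any fixed bounded Borel function and $\xi$ is a continuous centered Gaussian field with covariance $K$. The field is drawn once, before optimization. Define

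$$
\Gamma_\ell(x,y)=\int_1^2e^{-u|x-y|^2/\ell^2}\,du .
$$

Throughout, we assume that $\xi$ is *$\alpha$-rough with amplitude $a$*, for some $\alpha,a>0$:

$$
K-a^2\ell^{2\alpha}\Gamma_\ell\ \text{ is positive semidefinite for every }\ell\in(0,1]. \tag{3}
$$

Thus $\xi$ contains a fluctuation of size $a\ell^\alpha$ at each length scale $\ell$. Section 4 gives examples.

**Motivation.** Suppose two clusters lie at distance $\rho$. Moving mass $m$ between them has a second-order cost of about $m^2\rho^b$, and gains about $\lambda a m\rho^\alpha$ from the error. Clusters lighter than $\lambda a\rho^{\alpha-b}$ should therefore be absorbed by their neighbors. This suggests that about $\rho^{b-\alpha}/(\lambda a)$ clusters survive at resolution $\rho$.

### 3.2 Collapse via Reward Resampling

Let $\mathcal N(S,\rho)$ be the least number of closed balls of radius $\rho$ covering $S$. Constants $C_\alpha$ depend only on $\alpha$.

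**Theorem 1 (Collapse under every batch loss).** *Let $F$ be a batch loss of order $b$, let $\beta=0$, and assume (3). Let $Q$ be any measurably chosen minimizer of $J$, with closed support $S$. For every $n\ge1$,*

$$
\mathbb E\,\mathcal N(S,2^{-n})\le1+C_\alpha\frac{k^2L}{\lambda a}\sum_{j=1}^n\big[d(j+\log d)\big]^{(1+\alpha)/2}\,2^{j(\alpha-b)}. \tag{4}
$$

*If $\alpha<b$, then $S$ is almost surely finite, and the right side with $n=\infty$ bounds $\mathbb E|S|$. If $\alpha\ge b$, then $S$ almost surely has upper box dimension at most $\alpha-b$.*

For comparison, covering a uniform population on the ball $|x|\le1/2$ takes at least $(2\rho)^{-d}$ balls of radius $\rho$. The bound (4) is polynomial in $d$ and $1/a$.

The proof adds a fresh copy of one scale of the error to the reward. In distribution, this only raises the amplitude of that scale, which has a small effect on the expected optimal value. A widely spread optimum could exploit the fresh copy and gain more than this allows. Appendices A and B give the argument.

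### 3.3 Exact Dimension via the Energy Witness

Write $\dim Q$ for the least Hausdorff dimension of a Borel set of full $Q$-measure.

**Theorem 2 (Dimension law).** *Let $F=D_b(\cdot,P)$ with $b\in(-d,2)\setminus\{0\}$, let $\beta=0$, and assume (3). Suppose $P$ has a bounded density and $r_0$ is upper semicontinuous. Then $J$ has a unique minimizer $Q^\star$, and almost surely*

$$
\dim Q^\star\le\min\{d,(\alpha-b)_+\}. \tag{5}
$$

*Suppose also that $\alpha\le2$, that $\xi$ has $C^\gamma$ paths for every $\gamma<\alpha$, and that $r_0$ is $C^2$ on an open set $U$ of $\mathbb R^d$ with $U\subset\mathcal X$ and $P(U)>0$. Then equality holds almost surely on the event $Q^\star(U)>0$. If $b>0$, the closed support has the same Hausdorff and box dimension on this event. The probability of the event tends to one as $\lambda\to0$.*

The calibrated rewards of [1] are admissible choices of $r_0$: they are upper semicontinuous and are constant where they saturate.

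Within the family $D_b$, full dimension requires $b\le\alpha-d$. When $d\ge2\alpha$, the corresponding pair statistic $|X-X'|^b$ has infinite second moment under every distribution. Appendix C proves Theorem 2.

### 3.4 KL Regularization and Finite Training

Call a random distribution $Q$ *$\eta$-optimal* if $\mathbb E[J(Q)-\inf J]\le\eta$. It may be the output of any algorithm. Let $\mathrm{out}(Q;N,\rho)$ be the least $Q$-mass outside a union of $N$ balls of radius $\rho$.

**Theorem 3 (Collapse at finite resolution).** *Let $F$ be a batch loss of order $b$, let $\beta\ge0$, and assume (3). For every $\eta$-optimal $Q$, integer $N\ge2$, and $\rho\in(0,1)$,*

$$
\mathbb E\,\mathrm{out}(Q;N,\rho)\le\frac{Tk^2L}{N\rho^{(\alpha-b)_+}}+\frac{T\beta}{\rho^\alpha}+k\sqrt{\frac{T\eta}{\rho^\alpha}},
\qquad
T=\frac{C_\alpha\sqrt d}{\lambda a}\Big(\log\frac{2dN}{\rho}\Big)^{(7+\alpha)/2}. \tag{6}
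$$

Up to logarithms, the first term is small once $N$ exceeds $k^2L\sqrt d\,\rho^{-(\alpha-b)_+}/(\lambda a)$. The other two terms are small when $\beta$ and $k^2\eta$ are below $\lambda a\rho^\alpha/\sqrt d$.

**Corollary 1 (KL budgets and ideal witness updates).** *Let $F=D_1(\cdot,P)$ and $\beta=0$. Suppose $\mathcal X$ is a convex body, $r_0$ is continuous, and $Q_0\ge\kappa\,\mathrm{Unif}(\mathcal X)$ for some $\kappa>0$. For $\delta\in(0,1)$, set*

$$
B=d\log\frac1\delta+\log\frac1\kappa,\qquad \eta_\delta=4\delta+\lambda\,\mathbb E\sup_{|x-y|\le\delta}|r(x)-r(y)|.
$$

1. *If $\epsilon\ge B$, the minimizer of $J$ subject to $\mathrm{KL}(Q\|Q_0)\le\epsilon$ satisfies (6) with $\eta=\eta_\delta$.*
2. *Let $w_n(x)=\int|x-y|\,d(Q_n-P)(y)$ be the energy witness, and update $dQ_{n+1}\propto e^{2w_n+\lambda r}\,dQ_n$. Then $Q_n$ satisfies (6) with $\eta=\eta_\delta+B/n$.*

Appendix B proves Theorem 3, and Appendix D proves the corollary.

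## 4 Examples

### 4.1 Error Models

The unit-variance *Matérn field* of smoothness $\alpha$ has covariance proportional to

$$
\int_0^\infty\tau^{-\alpha-1}e^{-1/\tau}e^{-\tau|x-y|^2}\,d\tau. \tag{7}
$$

An *infinitely wide random layer*, with $\omega$ uniform on the unit sphere, has covariance

$$
\mathbb E_\omega\int_{-1}^1(\omega\cdot x-z)_+^m(\omega\cdot y-z)_+^m\,dz. \tag{8}
$$

Here $m=0$ gives threshold units and $m=1$ gives ReLU units.

**Proposition 1 (Roughness of standard errors).** *The field (7) satisfies (3) with $a$ depending only on $\alpha$. For $m\in\{0,1\}$, the field (8) satisfies (3) with $\alpha=m+\frac12$ and $a=c\,d^{-(m+1)/2}$, where $c>0$ is absolute. Both fields have $C^\gamma$ paths for every $\gamma<\alpha$.*

Appendix E gives the proof. Table 1 lists the consequences.

**Table 1: Support of the optimum for the energy distance, with $\beta=0$.** Equalities require the conditions of Theorem 2.

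| Reward error | $\alpha$ | Support |
|---|---|---|
| Wide threshold layer | $1/2$ | Finite |
| Wide ReLU layer | $3/2$ | Dimension $1/2$ |
| Matérn | $1\le\alpha\le2$ | Dimension $\alpha-1$ |
| Matérn | $2<\alpha<d+1$ | Dimension at most $\alpha-1$, hence zero volume |

### 4.2 Consequences

**A small energy distance does not rule out collapse.** Comparing $Q^\star$ with $P$ gives $D_1(Q^\star,P)\le\lambda(\sup r-\inf r)$. The evaluation metric therefore tends to zero with $\lambda$, while the dimension bound is unchanged.

**Ideal updates collapse in polynomially many steps.** For the fields above and a $1$-Lipschitz $r_0$, Dudley's bound gives $\eta_\delta\le4\delta+C_\alpha\lambda\sqrt d\,\delta^{c}$, where $c>0$ depends only on $\alpha$. Fix $\alpha$, $\lambda$, and $\kappa$. By Corollary 1, a number of updates polynomial in $d$ and $1/\rho$ places 90% of the expected mass in $\widetilde O(\sqrt d\,\rho^{-(\alpha-1)_+}/a)$ balls of radius $\rho$.

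**The KL threshold has the correct dependence on $d$.** Let $P=Q_0$ be uniform on $\mathcal X=\{|x|\le1/2\}$, let $F=D_1(\cdot,P)$, and let $r$ be a Matérn field. Fix $\alpha$, $\lambda$, and $\rho\le1/4$. Theorem 3 gives collapse onto polynomially many balls when $\beta\sqrt d$ is below an inverse polylogarithm of $d$. Conversely, if $\beta\sqrt d\to\infty$, such a collapse has vanishing probability (Appendix D). This is the freezing scale of the random energy model [17].

## 5 Conclusion

Under rough Gaussian reward error, a batch loss retains a number of distinguishable cell states that is governed by the smoothness of the error and grows only polynomially with the number of genes. For generalized energy distances, under the conditions of Theorem 2, the surviving dimension is exactly $\min\{d,(\alpha-b)_+\}$. Preserving more variation with a batch loss requires sufficient KL regularization, early stopping, or a restriction on the generator.

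**Limitations and future work.** We do not determine the exact dimension for $\alpha>2$. The error must satisfy (3), and we do not claim that the hand-designed rewards of [1] cause collapse by themselves. Optimality is measured against all distributions, so a finite network may remain too suboptimal for (6) to be informative. We do not analyze the standardized DiffusionNFT update implemented in [1].

## References

[1] D. Wu, M. Li, Y. Zhang, A. Kumar, E. Lundberg, S. Yeung-Levy, E. B. Fox. PerturbCellRL: Aligning distributions and grounding biology via post-training perturbation generators. arXiv:2606.27752, 2026.

[2] R. Passaro et al. Distribution-based regularization for reward fine-tuning diffusion and flow models. arXiv:2610.24897, 2026.

[3] L. Gao, J. Schulman, J. Hilton. Scaling laws for reward model overoptimization. *ICML*, 2023.

[4] N. Beltran-Velez et al. The reward was in your data all along: Correcting flow matching with discriminator-guided RL. arXiv:2606.19162, 2026.

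[5] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.

[6] D. Chafaï, E. B. Saff, R. S. Womersley. Threshold condensation to singular support for a Riesz equilibrium problem. *Anal. Math. Phys.*, 2023.

[7] M. Rosenzweig, D. Slepčev, L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

[8] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

[9] P. Groeneboom. Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields*, 1989.

[10] Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.*, 1992.

[11] Z.-S. She, E. Aurell, U. Frisch. The inviscid Burgers equation with initial data of Brownian type. *Comm. Math. Phys.*, 1992.

[12] K. Handa. A remark on shocks in inviscid Burgers' turbulence. In *Nonlinear Waves and Weak Turbulence*, Birkhäuser, 1993.

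[13] G. Molchan. The inviscid Burgers equation with fractional Brownian initial data: The dimension of regular Lagrangian points. *J. Stat. Phys.*, 2017.

[14] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.

[15] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[16] G. J. Székely, M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference*, 2013.

[17] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

[18] R. J. Adler, J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[19] K. Falconer. *Fractal Geometry*, 2nd ed. Wiley, 2003.

[20] H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

[21] F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

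## Appendix Contents

**A. Resampling the Reward Error.** We bound the gain from exchanging mass in response to fresh error.

**B. Collapse of Exact and Approximate Optima.** We prove Theorems 1 and 3.

**C. Witness Rewards and the Dimension Law.** We prove Theorem 2.

**D. KL Budgets and Ideal Updates.** We prove Corollary 1 and the converse for the KL threshold.

**E. Error Model Details.** We prove Proposition 1.

## A Resampling the Reward Error

Write $\Phi=F+\beta\,\mathrm{KL}(\cdot\|Q_0)$, where $F$ is a batch loss or is as in Theorem 2. Fix $\ell\in(0,1]$. Let $g$ be a centered Gaussian field with covariance $\Gamma_\ell$, independent of all other randomness, and let $\mathbb E_g$ average over $g$ alone. We have

$$
\Gamma_\ell(x,x)=1,\qquad 0\le\Gamma_\ell(x,y)\le e^{-|x-y|^2/\ell^2},\qquad \mathbb E(g(x)-g(y))^2\le3|x-y|^2/\ell^2 .
$$

In the canonical metric of $g$, the set $\mathcal X$ has diameter at most $\sqrt2$ and $u$-covering number at most $(1+C/(\ell u))^d$. Dudley's entropy bound [18] shows that $g$ is continuous and that

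$$
\mathbb E\max_{\mathcal X}g\le M_\ell:=C\sqrt{d\log(2/\ell)} .
$$

**Lemma 1 (Resampling inequality).** *Let $Q$ be $\eta$-optimal, and let $Q'$ be a random distribution with $\mathbb E_gQ'=Q$. Then*

$$
\Big(\mathbb E\int g\,dQ'\Big)^2\le\frac{2M_\ell}{\lambda a\ell^\alpha}\Big(\mathbb E[\Phi(Q')-\Phi(Q)]+\eta\Big).
$$

*Proof.* Let $V(h)=\sup_R\{\int h\,dR-\Phi(R)\}$. This function is $1$-Lipschitz in the supremum norm, and $V(h+h')\le V(h)+\sup h'$. Put $A=\lambda a\ell^\alpha$.

**Step 1: Fresh error has a small effect on the optimal value.** By (3), $\lambda\xi$ has the law of $\zeta+Ag'$, where $g'$ is a copy of $g$ and $\zeta$ is an independent Gaussian field. On a countable dense set, both $\zeta+Ag'$ and $g'$ are almost surely uniformly continuous. Hence $\zeta$ has a continuous version.

For $t\in\mathbb R$, the field $\lambda\xi+tg$ has the law of $\zeta+\sqrt{A^2+t^2}\,g'$. Therefore

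$$
\mathbb EV(\lambda r+tg)-\mathbb EV(\lambda r)\le\big(\sqrt{A^2+t^2}-A\big)M_\ell\le\frac{t^2M_\ell}{2A}.
$$

**Step 2: Use $Q'$ as a competitor.** Since $\mathbb E\int r\,dQ'=\mathbb E\int r\,dQ$ and $Q$ is $\eta$-optimal,

$$
\mathbb EV(\lambda r+tg)-\mathbb EV(\lambda r)\ge t\,\mathbb E\int g\,dQ'-\mathbb E[\Phi(Q')-\Phi(Q)]-\eta .
$$

Combine the two bounds and take $t=(A/M_\ell)\,\mathbb E\int g\,dQ'$. ∎

An *exchange plan* for $Q$ is a nonnegative measure $\pi$ on $\mathcal X^2$, chosen without reference to $g$, whose two marginals are at most $Q$. Let $\mu$ be its first marginal and $|\pi|\le1$ its mass. Define

$$
\nu=\int\sin g(x)\,(\delta_x-\delta_y)\,d\pi(x,y). \tag{9}
$$

Then $\nu(\mathcal X)=0$ and $\mathbb E_g\nu=0$. Its variation measure is at most $2Q$ and has mass at most $2|\pi|$. Gaussian integration by parts gives $\mathbb E[g(y)\sin g(x)]=e^{-1/2}\Gamma_\ell(x,y)$, so

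$$
\mathbb E_g\int g\,d\nu=e^{-1/2}\int(1-\Gamma_\ell)\,d\pi. \tag{10}
$$

We also use the Gaussian covariance identity. If $X,X'$ are independent with law $\mathcal N(0,\Sigma)$ and $\phi,\psi$ are smooth with bounded gradients, then

$$
\mathrm{Cov}(\phi(X),\psi(X))=\int_0^1\mathbb E\big\langle\Sigma\nabla\phi(X),\nabla\psi(uX+\sqrt{1-u^2}X')\big\rangle\,du .
$$

Taking $\phi=\sin X_1$, which has mean zero, and $\psi=\prod_{i=2}^j\sin X_i$ gives

$$
\Big|\mathbb E_g\prod_{i=1}^j\sin g(x_i)\Big|\le\sum_{i=2}^j\Gamma_\ell(x_1,x_i). \tag{11}
$$

**Lemma 2 (Exchange inequality).** *Let $F$ be a batch loss of order $b$, let $Q$ be $\eta$-optimal, and let $\pi$ be an exchange plan supported on $\{|x-y|\le\delta\}$. With $I=\iint\Gamma_\ell\,d\mu\,d\mu$,*

$$
\Big(\mathbb E\int(1-\Gamma_\ell)\,d\pi\Big)^2\le\frac{8eM_\ell}{\lambda a\ell^\alpha}\Big(k^2L\delta^b\,\mathbb EI+\beta\,\mathbb E|\pi|+k^2\eta\Big).
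$$

*Proof.* Set $Q'=Q+\nu/(2k)$, which is a probability measure. Expanding the product measure gives

$$
F(Q')-F(Q)=\sum_{j=1}^k\binom kj(2k)^{-j}\int f\,d\nu^{\otimes j}\,dQ^{\otimes(k-j)} .
$$

The term $j=1$ has mean zero. For $j\ge2$, substitute (9). By (2), each resulting $j$-fold difference of $f$ has absolute value at most $2^{j-2}L\delta^b$. Using (11) and $|\pi|\le1$, we obtain

$$
\mathbb E_gF(Q')-F(Q)\le L\delta^bI\sum_{j\ge2}\frac{j-1}{4\,j!}=\frac14L\delta^bI .
$$

If $\beta>0$, then $\mathrm{KL}(Q\|Q_0)$ is almost surely finite. Since $\mathbb E_gQ'=Q$ and KL is bounded by $\chi^2$,

$$
\mathbb E_g\mathrm{KL}(Q'\|Q_0)-\mathrm{KL}(Q\|Q_0)=\mathbb E_g\mathrm{KL}(Q'\|Q)\le\frac1{4k^2}\,\mathbb E_g\int\Big(\frac{d\nu}{dQ}\Big)^2dQ\le\frac{|\pi|}{k^2}.
$$

Finally, $\mathbb E_g\int g\,dQ=0$. Insert these bounds and (10) into Lemma 1. ∎

## B Collapse of Exact and Approximate Optima

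Put $\rho_j=2^{-j}$. All balls are closed. To make the exchange plans measurable, we choose separated sets greedily from an auxiliary infinite i.i.d. sample from $Q$.

*Proof of Theorem 1.*

**Step 1: Build nested nets.** Let $Z_0$ consist of the first sample point. Extend $Z_{j-1}$ to a maximal set $Z_j$ of sample points with pairwise distances greater than $\rho_j$. The sample is dense in $S$, so the $\rho_j$-balls around $Z_j$ cover $S$. Comparing volumes gives $|Z_j|\le(1+2^j)^d\le e^{d(j+1)}$.

Let $n_j=|Z_j\setminus Z_{j-1}|$. Each new point $z$ has a parent $p(z)\in Z_{j-1}$ with $\rho_j<|z-p(z)|\le2\rho_j$.

**Step 2: Exchange mass with parents.** Fix $j\ge1$. For $z\in Z_j$, let $Q_z$ be $Q$ conditioned on $B(z,\rho_j/4)$, which has positive mass. For $s>0$, let $\Omega_s$ be the event that all these balls have mass at least $s|Z_j|$. Then

$$
\pi=s\,\mathbf 1_{\Omega_s}\sum_{z\in Z_j\setminus Z_{j-1}}Q_z\otimes Q_{p(z)}
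$$

is an exchange plan supported on $\{|x-y|\le3\rho_j\}$.

Choose $\ell=\rho_j/(2\sqrt{d(j+1)})$. Points in different balls are more than $\rho_j/2$ apart. Their covariance is therefore at most $e^{-d(j+1)}\le\min\{1/2,1/|Z_j|\}$. It follows that

$$
\int(1-\Gamma_\ell)\,d\pi\ge\tfrac12s\,n_j\mathbf 1_{\Omega_s},\qquad I\le2s^2n_j\mathbf 1_{\Omega_s}.
$$

**Step 3: Count the new points.** Apply Lemma 2 with $\beta=\eta=0$. The factor $s^2$ cancels, leaving

$$
\mathbb E[n_j\mathbf 1_{\Omega_s}]\le\frac{Ck^2L\,M_\ell\,\rho_j^b}{\lambda a\ell^\alpha}\le C_\alpha\frac{k^2L}{\lambda a}\big[d(j+\log d)\big]^{(1+\alpha)/2}2^{j(\alpha-b)}.
$$

As $s\downarrow0$, the events $\Omega_s$ increase to an event of probability one. The same bound thus holds for $\mathbb En_j$, and summing proves (4).

If $\alpha<b$, then $\sum_j\mathbb En_j<\infty$. The dense subset $\bigcup_jZ_j$ of $S$ is almost surely finite and hence equals $S$.

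If $\alpha\ge b$, fix $\varepsilon>0$. Markov's inequality and Borel–Cantelli show that, almost surely, $\mathcal N(S,2^{-n})\le2^{n(\alpha-b+\varepsilon)}$ for all large $n$. Let $\varepsilon\downarrow0$ along a sequence. ∎

*Proof of Theorem 3.*

**Step 1: Separate heavy and light points.** Choose $n$ with $2\rho_n\le\rho<4\rho_n$. For $0\le j\le n$, define

$$
m_j=\frac{2-j/n}{N},\qquad H_j=\{x\in\mathcal X:Q(B(x,\rho_j))\ge m_j\}.
$$

Then $H_0=\mathcal X$. A subset of $H_n$ with pairwise distances greater than $2\rho_n$ has at most $N$ points, because their $\rho_n$-balls are disjoint. Hence $N$ balls of radius $\rho$ cover $H_n$. With $A_j=H_{j-1}\setminus H_j$, this gives

$$
\mathrm{out}(Q;N,\rho)\le\sum_{j=1}^nQ(A_j).
$$

**Step 2: Exchange mass within heavy cells.** Fix $j$. Choose a maximal family of sample points $z_i\in H_{j-1}$ with pairwise distances greater than $2\rho_{j-1}$. Let $C_i$ be the Voronoi cell of $z_i$, with ties broken by index, intersected with $B(z_i,2\rho_{j-1})$.

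These cells are disjoint, have diameter at most $8\rho_j$, and cover $Q$-almost all of $H_{j-1}$. Each contains $B(z_i,\rho_{j-1})$, so $Q(C_i)\ge m_{j-1}$. Thus

$$
\pi=\sum_i\frac{Q|_{A_j\cap C_i}\otimes Q|_{C_i}}{Q(C_i)}
$$

is an exchange plan with first marginal $Q|_{A_j}$.

Take $\ell=\rho_j/\sqrt{\log(2nN)}$. For $x\in A_j$,

$$
\int\Gamma_\ell(x,y)\,dQ(y)\le m_j+\frac1{2nN}=m_{j-1}-\frac1{2nN}.
$$

Since $m_{j-1}\le2/N$, we obtain

$$
\int(1-\Gamma_\ell)\,d\pi\ge\frac{Q(A_j)}{4n},\qquad I\le\frac{2Q(A_j)}N .
$$

**Step 3: Sum over scales.** Let $q_j=\mathbb EQ(A_j)$ and $\Lambda=\log(2dN/\rho)$. Lemma 2 gives

$$
q_j^2\le T_j\Big[\Big(\frac{k^2L\rho_j^b}{N}+\beta\Big)q_j+k^2\eta\Big],\qquad T_j=\frac{C_\alpha\sqrt d\,\Lambda^{(5+\alpha)/2}}{\lambda a\rho_j^\alpha}.
$$

Consequently,

$$
q_j\le T_j\Big(\frac{k^2L\rho_j^b}N+\beta\Big)+k\sqrt{T_j\eta}.
$$

Now $\sum_j\rho_j^{b-\alpha}\le C_\alpha\Lambda\rho^{-(\alpha-b)_+}$, and the sums of $\rho_j^{-\alpha}$ and $\rho_j^{-\alpha/2}$ are geometric. This proves (6). ∎

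## C Witness Rewards and the Dimension Law

We use two standard consequences of the density theorem for Hausdorff measure [19, Chapter 4]. Let $Q$ be a finite measure, let $s>0$, and set $\Theta_s(x)=\limsup_{\rho\to0}Q(B(x,\rho))/\rho^s$.

- The set $\{\Theta_s=\infty\}$ has Hausdorff dimension at most $s$.
- Every Borel subset of $\{\Theta_s<\infty\}$ with positive $Q$-measure has Hausdorff dimension at least $s$.

Constants in this appendix may depend on $d$ and the other fixed parameters. In Step 5 they may also depend on the realized reward.

*Proof of Theorem 2.*

**Step 1: Existence and nondegeneracy.** The objective is weakly lower semicontinuous, finite at $P$, and strictly convex where finite. By compactness it has a unique minimizer $Q=Q^\star$. Compactness and uniqueness also show that $Q$ depends continuously on $\xi\in C(\mathcal X)$, so it is measurable.

Comparing with $P$ gives $D_b(Q,P)\le\lambda(\sup r-\inf r)$. On the compact set of distributions vanishing on $U$, the function $D_b(\cdot,P)$ is bounded below by a positive constant. Hence $\mathbb P(Q(U)>0)\to1$ as $\lambda\to0$.

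**Step 2: The upper bound.** For $b>0$, Theorem 1 gives (5), including the bound on the box dimension of the support.

Suppose $b<0$. Fix $s>\alpha-b$ and an integer $H\ge1$, and let

$$
A=\{x:Q(B(x,\rho))\le H\rho^s\text{ for all }\rho>0\},\qquad \sigma=Q|_A .
$$

Since $s+b>0$, summation over dyadic annuli gives deterministic bounds

$$
\iint\Gamma_\ell\,d\sigma\,d\sigma\le C\ell^s,\qquad \iint|x-y|^b\,\Gamma_\ell\,d\sigma\,d\sigma\le C\ell^{s+b},\qquad \|\sigma\|_b^2\le C .
$$

Use the exchange plan $\pi=\sigma\otimes\sigma$. The measure (9) becomes

$$
\nu=Q(A)\,(\sin g)\,\sigma-\Big(\int\sin g\,d\sigma\Big)\sigma .
$$

By (11) with $j=2$ and the triangle inequality, $\mathbb E_g\|\nu\|_b^2\le C\ell^{s+b}$.

Set $Q'=Q+\nu/2$. The linear term in the expansion of $F(Q')$ is integrable, because $Q$ has finite energy and dominates $\nu/2$. It has mean zero, so $\mathbb E_gF(Q')-F(Q)\le C\ell^{s+b}$. Lemma 1 and (10) yield

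$$
\big(\mathbb E[Q(A)^2]-C\ell^s\big)_+^2\le CM_\ell\,\ell^{s+b-\alpha}.
$$

The right side tends to zero with $\ell$. Thus $Q(A)=0$ almost surely, for every integer $H$. It follows that $\Theta_s=\infty$ at $Q$-almost every point, and $\dim Q\le s$. Let $s\downarrow\alpha-b$ along a sequence.

**Step 3: The optimality condition.** Define

$$
w(x)=\frac1b\int|x-y|^b\,d(Q-P)(y),\qquad h=2w+\lambda r,\qquad h_*=\int h\,dQ .
$$

For any distribution $R$ of finite energy and $t\in[0,1]$,

$$
J(Q+t(R-Q))=J(Q)-t\int h\,d(R-Q)+t^2\|R-Q\|_b^2 . \tag{12}
$$

Hence $\int h\,dR\le h_*$. Taking normalized restrictions of Lebesgue measure and of $Q$ shows that

$$
h\le h_*\quad\text{Lebesgue-a.e. on }\mathcal X,\qquad h=h_*\quad Q\text{-a.e.} \tag{13}
$$

**Step 4: A smoothing identity.** Let $p_\rho$ be the probability density proportional to $(\rho^2+|z|^2)^{-d-b/2}$. We use the classical identity

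$$
\int|x+z|^b\,p_\rho(z)\,dz=(\rho^2+|x|^2)^{b/2}. \tag{14}
$$

To check it, scale to $\rho=1$ and project stereographically onto the $d$-sphere. Chordal distance becomes $2|x-y|(1+|x|^2)^{-1/2}(1+|y|^2)^{-1/2}$, and surface measure is proportional to $(1+|y|^2)^{-d}dy$. The integral of the $b$-th power of chordal distance does not depend on the base point. Equating its values at $x$ and at the pole gives (14).

Define

$$
\psi_\rho(z)=\frac{(\rho^2+|z|^2)^{b/2}-|z|^b}{b}\ge0 .
$$

We have $\psi_\rho(z)\ge c\rho^b$ for $|z|\le\rho$, and $\psi_\rho(z)\le C\rho^2|z|^{b-2}$ for $|z|\ge\rho$. By scaling, its integral over $|z|\le\rho$ is $C\rho^{d+b}$.

**Step 5: The lower bound.** There is nothing to prove if $\alpha\le b$. Otherwise, fix $\gamma$ with $b_+<\gamma<\min\{\alpha,d+b\}$. Then $\gamma<2$, and Step 4 gives $\int_{|z|\le1}\psi_\rho\le C\rho^\gamma$ for $\rho\le1$.

Take $x\in U$ with $h(x)=h_*$, so that $w(x)$ is finite. Choose $\delta>0$ with $B(x,\delta)\subset U$. By (14) and the bounded density of $P$,

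$$
\int[w(x+z)-w(x)]\,p_\rho(z)\,dz=\int\psi_\rho(x-y)\,d(Q-P)(y)\ge c\rho^bQ(B(x,\rho))-C\rho^\gamma . \tag{15}
$$

We bound the left side in two regions.

For almost every $|z|\le\delta$, (13) gives $2[w(x+z)-w(x)]\le-\lambda[r(x+z)-r(x)]$. The regularity of $r$ gives

$$
|r(x+z)+r(x-z)-2r(x)|\le C|z|^\gamma .
$$

The density $p_\rho$ is symmetric, and its $\gamma$-th moment is $C\rho^\gamma$ because $\gamma<d+b$. This region therefore contributes at most $C\rho^\gamma$.

For $|z|>\delta$, we have $w(x+z)-w(x)\le C(1+|z|^{b_+})$. When $b<0$, this holds because the contribution of $Q$ to $w$ is nonpositive and that of $P$ is bounded. Since $p_\rho(z)\le C\rho^{d+b}|z|^{-2d-b}$, this region contributes at most $C\rho^{d+b}\le C\rho^\gamma$.

Substituting into (15) gives

$$
Q(B(x,\rho))\le C\rho^{\gamma-b}.
$$

Thus $\Theta_{\gamma-b}$ is finite $Q$-almost everywhere on $U$. If $Q(U)>0$, then $\dim Q\ge\gamma-b$. Let $\gamma\uparrow\min\{\alpha,d+b\}$.

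Finally, the Hausdorff and lower box dimensions of the support are at least $\dim Q$. Together with Step 2, this proves the statement about the support for $b>0$. ∎

## D KL Budgets and Ideal Updates

*Proof of Corollary 1.*

**A nearly optimal distribution with bounded KL.** Let $X$ follow the unconstrained minimizer, which exists by continuity and compactness. Let $Y$ be an independent uniform point of $\mathcal X$, and let $R$ be the law of $(1-\delta)X+\delta Y$. Then $R\le\delta^{-d}\,\mathrm{Unif}(\mathcal X)$, so $\mathrm{KL}(R\|Q_0)\le B$.

Each point moves by at most $\delta$, and the two-point statistic defining $D_1$ is $2$-Lipschitz in each argument. Hence $R$ is $\eta_\delta$-optimal. It is feasible when $\epsilon\ge B$, which proves the first claim.

**Convergence of the updates.** We use the standard relative-smoothness argument [20]. Since $\mathcal X$ has diameter at most one, Pinsker's inequality gives

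$$
0\le D_1(Q',Q)\le2\,\mathrm{TV}(Q',Q)^2\le\mathrm{KL}(Q'\|Q).
$$

The function $h_n=2w_n+\lambda r$ equals $\log(dQ_{n+1}/dQ_n)$ up to a constant. The expansion (12) holds at every base distribution. For any $R'$ with $\mathrm{KL}(R'\|Q_0)<\infty$, it gives

$$
\begin{aligned}
J(Q_{n+1})&\le J(Q_n)-\int h_n\,d(Q_{n+1}-Q_n)+\mathrm{KL}(Q_{n+1}\|Q_n)\\
&=J(Q_n)-\int h_n\,d(R'-Q_n)+\mathrm{KL}(R'\|Q_n)-\mathrm{KL}(R'\|Q_{n+1})\\
&\le J(R')+\mathrm{KL}(R'\|Q_n)-\mathrm{KL}(R'\|Q_{n+1}).
\end{aligned}
$$

Taking $R'=Q_n$ shows that $J(Q_n)$ is nonincreasing. Taking $R'=R$ and summing gives $J(Q_n)\le J(R)+B/n$. Apply Theorem 3. ∎

**Converse for the KL threshold.** Consider the setting of Section 4.2, and let $Q$ be the minimizer. Comparing with $P$ and applying the variational inequality for entropy gives

$$
\beta\,\mathbb E\,\mathrm{KL}(Q\|P)\le\lambda\,\mathbb E\int\xi\,dQ\le\frac\beta2\,\mathbb E\,\mathrm{KL}(Q\|P)+\frac\beta2\,\mathbb E\log\int e^{2\lambda\xi/\beta}\,dP .
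$$

By Jensen's inequality, the last term is at most $\lambda^2/\beta$. Hence $\mathbb E\,\mathrm{KL}(Q\|P)\le2\lambda^2/\beta^2$.

If $Q$ puts half its mass on $N$ balls of radius $\rho\le1/4$, data processing gives

$$
\mathrm{KL}(Q\|P)\ge\tfrac12(d\log2-\log N)-\log2 .
$$

For $N$ polynomial in $d$, Markov's inequality bounds the probability of this event by $O(\lambda^2/(\beta^2d))$.

## E Error Model Details

*Proof of Proposition 1.*

**Matérn fields.** In (7), retain only $\tau=u/\ell^2$ with $u\in[1,2]$. On this interval, the mixing measure is at least $e^{-1}2^{-\alpha-1}\ell^{2\alpha}\,du$. What remains is a nonnegative mixture of Gaussian kernels. This proves (3), with a constant independent of $d$.

**Wide layers.** The connection between these kernels and Sobolev spaces is known [21]. We give the comparison needed here.

Take a function in $H^{m+1}(\mathbb R)$ and multiply it by a fixed smooth cutoff that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. Taylor's formula represents its restriction to $[-1/2,1/2]$ as $\int_{-1}^1(s-z)_+^mv(z)\,dz$, with $\|v\|_2$ bounded by a constant times its Sobolev norm. A bounded inclusion of reproducing kernel Hilbert spaces implies domination of their kernels up to a constant. Averaging over $\omega$ therefore gives

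$$
K(x,y)\succeq c\int_0^\infty(1+\tau)^{-2m-2}\,\mathbb E_\omega\cos\big(\tau\,\omega\cdot(x-y)\big)\,d\tau .
$$

The kernel $\Gamma_\ell$ has the same representation with weight $\ell q(\ell\tau)$. Here $q$ is the density of $\sqrt{2u}\,|Z|$, where $u$ is uniform on $[1,2]$ and $Z$ is an independent standard Gaussian vector.

The density of $|Z|$ at $t$ is at most $Ce^{-(t-\sqrt{d-1})^2/2}$. Hence $q(t)\le Cd^{m+1}(1+t)^{-2m-2}$. Since $1+\ell\tau\ge\ell(1+\tau)$,

$$
\ell q(\ell\tau)\le Cd^{m+1}\ell^{-2m-1}(1+\tau)^{-2m-2}.
$$

This is (3) with $2\alpha=2m+1$ and $a^2=c\,d^{-m-1}$.

**Path regularity.** For (8), the $m$-th mean-square derivatives have increments of variance at most $C|x-y|$. The spectral measure of (7) has finite moments of every order below $2\alpha$. In both cases, Kolmogorov's continuity criterion, applied to the field and its mean-square derivatives, gives $C^\gamma$ paths for every $\gamma<\alpha$. ∎
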